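# Limits on Computing Similarity Distances Between Rankings on Stars

Claude

*Autonomous unpublished manuscript*

**Abstract.** The similarity distance between two rankings is the least total cost of transpositions that turn one into the other, where costs are distances in a weighted tree. For stars with three branches, Farnoud, Su, Puleo and Milenkovic gave linear-time algorithms that sort a cycle optimally and any permutation within a factor of $4/3$. We show how far these guarantees extend when the number of branches is unrestricted. We construct a single balanced cycle on an $n$-vertex unit-weight star for which every minimum cost sorting has $\Omega(n\log n)$ transpositions, so no linear-time algorithm can list one. The bound is tight: every permutation on every weighted star has a minimum cost sorting with $O(n\log n)$ transpositions. The factor $4/3$ remains valid on all stars. However, unless P = NP there is no polynomial-time approximation scheme, even for unit weights and branches with at most three vertices.

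**Keywords:** Permutations, similarity distance, Bruhat order, lower bounds, hardness of approximation

## 1 Introduction

Two rankings that differ by an exchange of similar candidates should count as closer than two that differ by an exchange of dissimilar ones. One way to model this is to place the candidates on a weighted tree and charge each transposition the distance between its two elements. The least cost of converting one ranking into another is their *similarity distance* [6]. After relabeling, computing it amounts to sorting a permutation at minimum cost.

Stars are a natural class of trees for this purpose. In an election, for instance, each party may occupy one branch, with its candidates ordered from moderate to radical. Two parties give a path, three give a *Y-tree*, and a crowded field gives a star with many branches.

Farnoud and Milenkovic [4] solved the problem on paths and gave a 4-approximation for arbitrary costs. They also observed that a cheapest sorting need not be a shortest one. For Y-trees, Farnoud, Su, Puleo and Milenkovic [6] found a minimum cost sorting of any cycle, with at most $n$ transpositions, in linear time. From this they obtained a $4/3$-approximation for all permutations. They noted that their procedure for balanced cycles fails on larger stars. This leaves open whether some other linear-time procedure succeeds there, and how close to $1$ the approximation factor can be brought.

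This paper makes three contributions.

1. There are single balanced cycles on unit-weight stars for which every minimum cost sorting has at least $(\frac1{12}-o(1))\,n\log_2 n$ transpositions (Theorem 1). This is an unconditional lower bound for algorithms that list the transpositions.
2. Every permutation on every weighted star has a minimum cost sorting with at most $2n\lceil\log_2 n\rceil+4n$ transpositions (Theorem 2).
3. The factor $4/3$ holds on all stars, but any factor below $1+1/3366$ is NP-hard to achieve (Theorem 3).

Both lower bounds use stars whose number of branches grows with $n$. We know of no earlier published superlinear length bound, or hardness of approximation, for metric-tree costs. The hardness results for token swapping [1, 9] concern a different problem, in which only adjacent vertices may be swapped.

Our construction builds on the large hypercube intervals in the Bruhat order found by Ellenberg, Libedinsky, Plaza, Simental and Williamson [3]. The counting argument in Lemma 7 is essentially theirs. The new ingredient is a family of short branches that forces every cheapest sorting to traverse such an interval. In the upper bound, Lemma 9 adapts the classical principle that pages need only be fetched on demand (see [8]). The cycle-by-cycle growth in Lemma 8 is in the spirit of Frederickson and Guan [7].

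Section 2 sets up notation and basic tools. Section 3 gives the single cycle construction. Section 4 treats general permutations, and Section 5 lists the remaining questions.

## 2 Mathematical Preliminaries

A *star* is a tree on $n$ vertices with positive edge weights and a central vertex $v_c$, such that all other vertices have degree at most two. Its *branches* are the components left after deleting $v_c$. The edge joining a branch to $v_c$ counts as an edge of that branch. We write $\varphi(a,b)$ for the distance between two vertices and $\varphi(e)$ for the weight of an edge. The *depth* of $v$ is $\varphi(v_c,v)$. A vertex is *beyond* an edge if that edge separates it from $v_c$. The symbol $[\,\cdot\,]$ equals $1$ if the enclosed statement holds and $0$ otherwise.

Permutations act on the vertices and are composed from right to left. A *sorting* of $\pi$ is a sequence $T=(\tau_1,\dots,\tau_{|T|})$ of transpositions for which $\pi\tau_1\cdots\tau_{|T|}$ is the identity. Equivalently, each vertex $v$ starts with a *token* whose destination is $\pi(v)$, each transposition exchanges two tokens, and all tokens end at their destinations.

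The transposition $(a\,b)$ costs $\varphi(a,b)$, and $\operatorname{wt}(T)$ is the total cost of $T$. Let $\delta(\pi)$ be the minimum cost of a sorting, and let $L(\pi)$ be the least number of transpositions in a sorting of that cost. The *displacement* is $D(\pi)=\sum_v\varphi(v,\pi(v))$. A permutation is *balanced* if any two branches exchange equally many tokens in each direction.

The *load* $\ell_e(\pi)$ is the number of tokens that must cross the edge $e$ outward. The same number must cross it inward. Loads are subadditive under products and additive over disjoint cycles. Let $s_e(T)$ count the transpositions of $T$ whose ends are separated by $e$. Then

$$
s_e(T)\ge \ell_e(\pi),\qquad
\operatorname{wt}(T)=\sum_e\varphi(e)s_e(T),\qquad
\tfrac12D(\pi)=\sum_e\varphi(e)\ell_e(\pi). \tag{1}
$$

Call $e$ *tight* if $s_e(T)=\ell_e(\pi)$. A tight edge is crossed only by tokens that must cross it, and once by each. A sorting is *efficient* if all edges are tight, that is, if no token backtracks. By (1), this holds exactly when its cost is $\frac12D(\pi)$.

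**Lemma 1** ([6, Lemma 1 and Algorithm 1]; see also [4, 5]). *If the support of $\sigma$ lies on a path, then $\sigma$ has an efficient sorting with at most $|\operatorname{supp}(\sigma)|$ transpositions.*

The next lemma records the cycle splittings of [6], which do not depend on the number of branches.

**Lemma 2.**

*(a) A cycle $\kappa$ through $v_c$ is a product of cycles through $v_c$, each supported in one branch together with $v_c$. Their supports have union $\operatorname{supp}(\kappa)$, and their loads sum to the load of $\kappa$.*

*(b) Suppose a cycle $\kappa$ avoids $v_c$ and meets both the branch $B$ and another branch. Let $a$ be its shallowest vertex in $B$, and let $P$ be the path from $v_c$ to $a$. Then $\kappa=\nu_2\kappa_0\nu_1$ for cycles through $a$ whose supports have union $\operatorname{supp}(\kappa)$, where $\nu_1,\nu_2$ lie in $B$ and may be trivial. If $\tilde\kappa$ is $\kappa_0$ with $a$ replaced by $v_c$, then*

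$$
\ell_e(\kappa)=\ell_e(\nu_1)+\ell_e(\nu_2)+\ell_e(\tilde\kappa)+[e\in P]. \tag{2}
$$

*Proof.* The identity

$$(a\,v_1\cdots v_m)=(a\,v_{j+1}\cdots v_m)(a\,v_1\cdots v_j)$$

replaces the arc $v_j\to v_{j+1}$ by two arcs through $a$. Loads therefore add whenever $a$ lies on the path from $v_j$ to $v_{j+1}$.

For (a), take $a=v_c$ and split at every change of branch. For (b), split off the maximal initial and final runs of $v_1,\dots,v_m$ that lie in $B$. Both neighbors of $a$ in the remaining cycle $\kappa_0$ lie outside $B$. Replacing $a$ by $v_c$ thus lowers the load by one exactly on $P$. ∎

**Lemma 3.** *Let $T$ sort $\pi$. Let $S$ be the vertex set of a subtree containing $v_c$, with $\pi(S)=S$, and let $U$ be its complement. Suppose all edges between $S$ and $U$ are tight.*

*(a) No transposition of $T$ joins $S$ to $U$.*

*(b) A transposition inside $U$ that joins distinct branches $B,B'$ exchanges a token that starts in $B$ and is destined for $B'$ with one that starts in $B'$ and is destined for $B$.*

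*Proof.* Tokens starting in $S$ need not cross any boundary edge, so they never do. They fill $S$ at all times, which proves (a). In (b), each token crosses one tight boundary edge inward and another outward. It therefore starts beyond the first edge and is destined for a vertex beyond the second. ∎

## 3 Similarity Distances on Stars: The Single Cycle Case

The star constructed here has one long branch and many short ones. The short branches dictate the order in which tokens enter and leave the long branch. We choose this order so that the tokens inside can advance only through many small steps.

### 3.1 The cycle and an efficient sorting

Let $k\ge2$ and $M=2^k$. For $0\le t<M$, let $p(t)$ be obtained by reversing the $k$ binary digits of $t$. With $\oplus$ denoting bitwise addition modulo two, put

$$r(t)=p\bigl(t\oplus(M-2)\bigr).$$

Thus $r(t)$ is $p(t)$ with every bit except the highest one flipped.

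All edges have weight one. The long branch $A$ has vertices

$$u_{M-1},\dots,u_1,u_0,\;w_0,w_1,\dots,w_{M-1}$$

in order of increasing depth. Let $W=\{w_0,\dots,w_{M-1}\}$. For $1\le t<M$ there are two further branches, $B_t=\{b_t,b_t'\}$ and $C_t=\{c_t,c_t'\}$, in which the primed vertex is the deeper one. In total, $n=6M-3$.

The permutation $\pi_k$ fixes $v_c$. Its other arcs are

$$
w_{p(t-1)}\to c_t'\to b_t'\to w_{r(t)},\qquad u_t\to b_t\to c_t\to u_{t-1}\qquad(1\le t<M),
$$

together with $u_0\to w_{r(0)}$ and $w_{p(M-1)}\to u_{M-1}$.

Let $O_t$ be the token starting at $w_{p(t)}$, and let $I_t$ be the token destined for $w_{r(t)}$. Every $O_t$ must leave $W$, and every $I_t$ must enter it.

**Lemma 4.** *The permutation $\pi_k$ is a single balanced cycle on all vertices other than $v_c$.*

*Proof.* Each of the pairs $\{A,C_t\}$, $\{C_t,B_t\}$, $\{B_t,A\}$ carries one arc in each direction, and no other pair carries any. Hence $\pi_k$ is balanced.

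The first vertex of $W$ after $w_{r(t)}$ on its orbit is $w_{r(F(t))}$, where

$$F(t)=\bigl(t\oplus(M-2)\bigr)+1 \pmod M.$$

For even $t$ we have $F(t)=M-1-t$ and $F(F(t))\equiv t+2$. So $F$ is an $M$-cycle, and $W$ lies in one orbit. The orbit of every vertex other than $v_c$ meets $W$. ∎

**Lemma 5.** *The cycle $\pi_k$ has an efficient sorting with exactly $(k-1)M/2$ transpositions inside $W$.*

*Proof.* First exchange $I_0$, which is at $u_0$, with $O_0$. Then perform the following round for $t=1,\dots,M-1$. At its start, $O_{t-1}$ is at $u_{t-1}$.

1. Apply $(u_{t-1}\,c_t)$, $(c_t\,c_t')$, $(c_t\,b_t)$, $(b_t\,b_t')$, $(b_t\,u_t)$, in this order. This brings $I_t$ to $u_t$ and the other five tokens involved to their destinations.
2. Let $2^i$ be the largest power of two dividing $t$. If $i\ge1$, exchange each $I_s$ with $t-2^i\le s<t$ with the token $2^{k-1-i}$ places deeper in $W$.
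3. Exchange $I_t$ with $O_t$.

Let *marker* $s$ follow $O_s$ until that token leaves $W$, and $I_s$ afterwards. Its position, read as an index in $W$, starts at $p(s)$ and changes only in step 2. Number the bits from $0$, the least significant.

We claim, by induction on $t$, that step 2 pairs the markers in the first half of $J=[t-2^i,t+2^i)$ with those in the second half, and flips bit $k-1-i$ of their positions. Just before this step, the following hold.

- The bits below $k-1-i$ agree throughout $J$. They agreed initially, and earlier steps flipped them for all of $J$ or for none of it.
- Bit $k-1-i$ is still $0$ on the first half and $1$ on the second.
- The top $i$ bits take all $2^i$ values on each half. They did so initially, earlier steps flipped the same bits for every marker in the first half, and none of these bits has been flipped in the second half.

This proves the claim.

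Step 2 therefore moves $I$-tokens outward and $O$-tokens inward. Each marker has every bit except the highest flipped once, so $I_s$ ends at $w_{r(s)}$. The last round leaves $O_{M-1}$ at $u_{M-1}$. Thus all tokens reach their destinations without backtracking. Each $i\in\{1,\dots,k-1\}$ contributes $M/2$ transpositions inside $W$. ∎

By (1), every minimum cost sorting of $\pi_k$ is therefore efficient.

### 3.2 The order of the exchanges is forced

**Lemma 6.** *In every efficient sorting of $\pi_k$, the transpositions with exactly one end in $W$ exchange $I_0$ with $O_0$, then $I_1$ with $O_1$, and so on up to $I_{M-1}$ with $O_{M-1}$.*

*Proof.* Apply Lemma 3 with $S=\{v_c\}$. For each $1\le t<M$ there is exactly one transposition $\alpha_t$ between $A$ and $C_t$, one $\beta_t$ between $C_t$ and $B_t$, and one $\gamma_t$ between $B_t$ and $A$. All other transpositions stay inside a branch. Write $\prec$ for order in time.

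The token entering $C_t$ at $\beta_t$ is destined for $c_t$, so $\beta_t$ uses the vertex $c_t$. The token leaving $C_t$ at $\beta_t$ started at $c_t'$, so it has already crossed the edge $c_tc_t'$. It did so in exchange for $O_{t-1}$, the only token that crosses this edge outward. Hence $\alpha_t\prec\beta_t$. The same argument in $B_t$ gives $\beta_t\prec\gamma_t$.

Next we show that $\gamma_{t-1}\prec\alpha_t$ for $2\le t<M$. Consider the moment just after $\alpha_t$. Let $\mathcal A$ and $\mathcal G$ be the sets of indices $s$ for which $\alpha_s$ and $\gamma_s$, respectively, have occurred. Then $\mathcal G\subseteq\mathcal A$ and $t\in\mathcal A\setminus\mathcal G$.

Count the crossings of the edge $u_{t-1}u_{t-2}$ so far.

- It has been crossed inward by $O_{s-1}$ for each $s\in\mathcal A$, and by the token from $u_s$ for each $s\in\mathcal G$ with $s\le t-2$.
- It can have been crossed outward only by $I_s$ for $s\in\mathcal G$, and by the token from $c_s$ for $s\in\mathcal A$ with $s\le t-1$.

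The numbers of crossings in the two directions are equal, so

$$|\mathcal A|+|\mathcal G\cap[1,t-2]|\le|\mathcal G|+|\mathcal A\cap[1,t-1]|.$$

Equivalently, $|\mathcal A\cap[t,M)|\le|\mathcal G\cap[t-1,M)|$. Since $|\mathcal G\cap[t,M)|<|\mathcal A\cap[t,M)|$, it follows that $t-1\in\mathcal G$.

Thus $\alpha_1\prec\gamma_1\prec\alpha_2\prec\gamma_2\prec\cdots$. Just after $\alpha_t$, the tokens $O_0,\dots,O_{t-1}$ have left $W$, and only $I_0,\dots,I_{t-1}$ can have entered it. The first $t$ transpositions across $u_0w_0$ therefore involve exactly these tokens. As this holds for every $t<M$, the lemma follows. ∎

### 3.3 Counting the transpositions

The permutations $p$ and $r$ are *dyadically well-distributed* in the sense of [3]. We include the part of the argument from [3] that we need.

**Lemma 7.** *All efficient sortings of $\pi_k$ have the same number of transpositions inside $W$.*

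*Proof.* Let $\sigma(t)$ be the index in $W$ of $O_t$ before it leaves, and of $I_t$ afterwards. By Lemma 6, $\sigma$ is always a permutation and changes only through transpositions inside $W$. It starts at $p$ and ends at $r$.

Such a transposition moves some $I_s$ outward and some $O_t$ inward. Lemma 6 gives $s<t$. The step thus exchanges the values $a=\sigma(s)<b=\sigma(t)$. Put

$$R_\sigma(x,y)=|\{j<x:\sigma(j)\ge y\}|\qquad(0\le x,y\le M).$$

The step raises $R_\sigma$ by one on $(s,t]\times(a,b]$ and leaves it unchanged elsewhere.

A *dyadic interval* has the form $[j2^i,(j+1)2^i)$. A *cell* is a product of two dyadic intervals in $[0,M)$ whose lengths multiply to $M$. Prescribing the top $k-i$ bits of $j$ and the top $i$ bits of $p(j)$ determines exactly one $j$. So the graph of $p$ has one point in each cell, and the same holds for $r$.

It follows that $R_p=R_r$ at every corner of every cell. Since $R_\sigma$ never decreases, it is constant at these corners throughout the sorting. This has two consequences. By inclusion–exclusion, every intermediate $\sigma$ has one point in each cell. Also, no step has a corner in its rectangle $(s,t]\times(a,b]$.

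Fix a step, and let $2^i$ be the largest power of two dividing an integer in $(s,t]$. Then $i\le k-1$, and $s,t$ lie in one dyadic interval of length $2^{i+1}$. The interval $(a,b]$ contains no multiple of $2^{k-i}$, since that would give a corner. So $a,b$ lie in one dyadic interval of length $2^{k-i}$.

The product of these two dyadic intervals consists of two cells. It therefore contains no point of $\sigma$ besides $(s,a)$ and $(t,b)$. Hence the step adds exactly one inversion to $\sigma$, and the number of steps is $\operatorname{inv}(r)-\operatorname{inv}(p)$. ∎

Lemmas 4, 5 and 7 together give the main lower bound.

**Theorem 1.** *For every $k\ge2$ there is a balanced cycle on a unit-weight star with $n=6\cdot2^k-3$ vertices and $2^{k+1}-1$ branches, for which every minimum cost sorting has at least*

$$(k-1)2^{k-1}=\left(\tfrac1{12}-o(1)\right)n\log_2n$$

*transpositions.*

The proof uses only the order of the vertices along each branch, so it applies to any positive weights. A form of the bound also holds for nearly optimal sortings.

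**Corollary 1.** *For all sufficiently small $\varepsilon>0$, there are permutations on arbitrarily large unit-weight stars for which every sorting of cost at most $(1+\varepsilon)\delta$ has $\Omega(n\log(1/\varepsilon))$ transpositions.*

*Proof.* Take the largest $M=2^k$ with $14M^2\varepsilon\le1$, and join $q$ copies of the construction at their centers. Then $n\le6Mq$. Each token has distance at most $2M+2$ to travel, so $\delta=\frac12D\le7M^2q$.

By (1), a sorting of cost at most $(1+\varepsilon)\delta$ has at most $q/2$ edges that are not tight. At least $q/2$ copies thus have only tight edges. By Lemma 3(a), each of them is sorted efficiently on its own. This takes at least $q(k-1)M/4\ge n(k-1)/24$ transpositions. ∎

## 4 General Permutations

### 4.1 A matching upper bound on the length

Call a transposition *crossing* if its ends do not lie in a single branch. Let $m_B$ be the number of crossing transpositions with an end in the branch $B$. We first make each $m_B$ small, and then shorten the sorting inside each branch.

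**Lemma 8.** *Every permutation $\pi$ on a star has a minimum cost sorting with $m_B\le|B|+1$ for every branch $B$.*

*Proof.* Let $T$ be a minimum cost sorting, and let $X$ be the set of edges that are not tight in $T$. Call a nontrivial cycle of $\pi$ *local* if it lies in one branch, and *global* otherwise.

Consider a family $\mathcal K$ of cycles of $\pi$ that includes the possibly trivial cycle through $v_c$. Let $\pi_{\mathcal K}$ be their product. Let $V_{\mathcal K}$ be their vertex set, including $v_c$, and let $H_{\mathcal K}$ be the subtree spanned by $V_{\mathcal K}$. Call $\mathcal K$ *good* if $\pi_{\mathcal K}$ is a product of factors $\lambda$, with integer *budgets* $b_e(\lambda)\ge\ell_e(\lambda)$, such that:

- **(i)** each factor is assigned to a branch $B$ and is supported in $V_{\mathcal K}\cap(B\cup\{v_c\})$;
- **(ii)** each branch has an assigned factor whose budget is positive on all edges of $H_{\mathcal K}$ in that branch;
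- **(iii)** $\sum_\lambda b_e(\lambda)\le\ell_e(\pi_{\mathcal K})+[e\in X\cap H_{\mathcal K}]$ for every edge $e$.

The cycle through $v_c$ alone forms a good family. To see this, use Lemma 2(a) with budgets equal to loads, and add identity factors for unused branches.

Fix a maximal good family $\mathcal K$. Form the subgraph consisting of $H_{\mathcal K}$, the edges of $X$, and the edges on which some local cycle outside $\mathcal K$ has positive load. Let $S$ be the vertex set of its component containing $v_c$.

**Claim.** *No global cycle outside $\mathcal K$ meets $S$.*

Suppose such a cycle $\kappa$ meets $S$ in a branch $B$. Use the notation of Lemma 2(b), so that $P$ lies in $S$. Let $\theta$ be the product of the local cycles outside $\mathcal K$ that have a vertex in $B$ shallower than $a$. Add these cycles and $\kappa$ to $\mathcal K$ to obtain $\mathcal K'$. We show that $\mathcal K'$ is good.

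Let $\lambda$ be the factor given by (ii) for $B$. Put $\lambda'=\lambda\theta$ and $b_e(\lambda')=b_e(\lambda)+\ell_e(\theta)$. By (i), both $\theta$ and $\kappa$ commute with all the factors. Replacing $\lambda$ by $\lambda'\kappa$ therefore produces $\pi_{\mathcal K'}$. By (ii) and the definition of $S$,

$$e\in P\ \text{ and }\ b_e(\lambda')=0\quad\Longrightarrow\quad e\in X\setminus H_{\mathcal K}. \tag{3}$$

Choose vertices $a=y_0,y_1,\dots,y_z=v_c$ of decreasing depth along $P$, as follows. Given $y_i\ne v_c$, let $f$ be the edge from $y_i$ toward the center.

- If $\ell_f(\lambda')>0$, let $y_{i+1}$ be a vertex on the central side of $f$ that $\lambda'$ maps beyond $f$.
- Otherwise, let $y_{i+1}$ be the nearest vertex of $\operatorname{supp}(\lambda')\cup\{v_c\}$ on that side.

Let $\mu=(y_z\cdots y_1\,y_0)$. Then $\ell_e(\mu)=[e\in P]$.

Let $e$ lie between $y_{i+1}$ and $y_i$, and let $N$ be the set of vertices on its central side. Then $\mu^{-1}(N)=(N\setminus\{y_{i+1}\})\cup\{a\}$. Since $\lambda'$ fixes $a$,

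$$\ell_e(\lambda'\mu^{-1})=\ell_e(\lambda')+1-[\lambda'(y_{i+1})\text{ is beyond }e].$$

In the first case above, this equals $\ell_e(\lambda')$. In the second case $\ell_e(\lambda')=0$, and it equals $1$. Off $P$ the load is unchanged. Thus for every edge,

$$\ell_e(\lambda'\mu^{-1})\le b_e':=\max\{b_e(\lambda'),[e\in P]\}.$$

The cycle $\mu$ sends $a$ to $v_c$ and fixes the other vertices of $\kappa$. Hence $\kappa_0=\mu^{-1}\tilde\kappa\mu$. Since $\lambda'$ commutes with $\nu_2$,

$$\lambda'\kappa=(\nu_2\lambda'\mu^{-1})\;\tilde\kappa\;(\mu\nu_1).$$

Assign the left and right factors to $B$, with budgets $\ell_e(\nu_2)+b_e'$ and $[e\in P]+\ell_e(\nu_1)$. Split $\tilde\kappa$ by Lemma 2(a), with budgets equal to loads.

Condition (i) holds by construction. By (2), the new budgets sum to $b_e'+\ell_e(\kappa)$, so (3) gives (iii). For (ii), let $x$ be the deepest vertex of $V_{\mathcal K'}$ in a given branch. A factor with positive budget from $v_c$ to $x$ is found as follows.

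- If $x\in V_{\mathcal K}\setminus B$, use the old factor.
- If $x\in V_{\mathcal K}\cap B$, or $x=a$, or $x$ is moved by $\theta$ or $\nu_2$, use the left factor.
- If $x$ is moved by $\nu_1$, use the right factor.
- Otherwise, use the factor of $\tilde\kappa$ containing $x$.

So $\mathcal K'$ is good, which contradicts maximality and proves the claim.

A local cycle that meets $S$ lies in $S$. Together with the claim, this gives $\pi(S)=S$. The edges leaving $S$ are tight by the definition of $S$. By Lemma 3(a), $T$ splits into sortings $T_S$ and $T_U$ of the restrictions $\pi_S$ and $\pi_U$, where $U$ is the complement of $S$.

Let $e$ be an edge inside $S$. A transposition of $T_U$ crosses $e$ exactly when it crosses the tight boundary edge of the same branch, if there is one. Hence $s_e(T_U)=\ell_e(\pi_U)$, and so

$$s_e(T_S)\ge\ell_e(\pi_S)+[e\in X].$$

Now apply Lemma 1 to each factor of $\pi_{\mathcal K}$ and to each remaining local cycle in $S$. By (iii), this sorts $\pi_S$ while crossing $e$ at most $\ell_e(\pi_S)+[e\in X]$ times. Substituting it for $T_S$ does not increase the cost.

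In the resulting sorting, $s_e\le\ell_e(\pi)+1$ on every edge inside or leaving $S$. This includes the edge joining any branch $B$ to $v_c$, whose load is at most $|B|$. ∎

Fix a sorting as in Lemma 8 and put a marker on every vertex. A transposition inside a branch exchanges two markers, while a crossing transposition leaves them in place. Tokens then change markers only at crossing transpositions. Consequently, we may alter the motion of the markers freely, provided we keep their final positions and the sequence of marker pairs used by the crossing transpositions.

Fix a branch $B$, identify its vertices with their depths, and write $m=m_B$. Let $\rho_t$ be the marker of $B$ used in its $t$-th crossing transposition. We say that $\rho_t$ is *requested* at time $t$. Let $g_t$ be the placement of the markers of $B$ at that moment, and let $g_0$ and $g_{m+1}$ be their initial and final placements. Put

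$$
d(g,g')=\tfrac12\sum_x|g(x)-g'(x)|,\qquad
K_B=\sum_{t=0}^m d(g_t,g_{t+1})+\sum_{t=1}^m g_t(\rho_t).
$$

A crossing transposition costs the sum of the depths of its ends, so the sorting costs at least $\sum_BK_B$. Conversely, by Lemma 1, any choice of $g_1,\dots,g_m$ in each branch is realized by a sorting of cost exactly $\sum_BK_B$. In that sorting, each change of placement uses at most as many transpositions as it moves markers.

**Lemma 9.** *Let $J\subseteq\{1,\dots,m\}$ be an interval, and let $f$ be a marker that is not requested in $J$. The placements $g_t$, $t\in J$, can be changed without increasing $K_B$ so that $f$ is stationary on $J$. Every marker that was already stationary on $J$ keeps its position.*

*Proof.* Choose $t_0\in J$ maximizing $g_t(f)$, and set $g'_{t_0}=g_{t_0}$. For each later $t\in J$, start from $\eta=g'_{t-1}$ and put $\rho=\rho_t$. While $\eta(\rho)>g_t(\rho)$, exchange $\rho$ in $\eta$ with a marker $x$ satisfying

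$$\eta(x)<\eta(\rho)\le g_t(x).$$

Such an $x$ exists, because $\eta$ and $g_t$ have equally many markers at depth at least $\eta(\rho)$, and $\rho$ is among them only under $\eta$. Let $g_t'$ be the final value of $\eta$.

The marker $f$ is never moved, since it is not requested and $\eta(f)\ge g_t(f)$. A marker that was stationary on $J$ is never moved either, since $\eta$ and $g_t$ agree on it.

We claim that

$$d(g'_{t-1},g'_t)+d(g'_t,g_t)+g'_t(\rho)\le d(g'_{t-1},g_t)+g_t(\rho). \tag{4}$$

This is clear if no exchange occurs. Otherwise, each exchanged marker $x\ne\rho$ moves toward $g_t(x)$ without passing it, so it contributes equally to both sides. Suppose $\rho$ moves from depth $y$ to depth $y'$, and let $h=g_t(\rho)$. Then $y'\le h<y$, and its contributions also agree:

$$\tfrac12(y-y')+\tfrac12(h-y')+y'=\tfrac12(y-h)+h.$$

Now use $d(g'_{t-1},g_t)\le d(g'_{t-1},g_{t-1})+d(g_{t-1},g_t)$ in (4), and sum over $t_0<t\le t_1=\max J$. The terms $d(g_t',g_t)$ telescope, leaving $d(g'_{t_1},g_{t_1})$ on the left. Since

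$$d(g'_{t_1},g_{t_1+1})\le d(g'_{t_1},g_{t_1})+d(g_{t_1},g_{t_1+1}),$$

the part of $K_B$ after $t_0$ has not increased. The formula for $K_B$ is symmetric under time reversal, so the times before $t_0$ are handled in the same way. ∎

**Theorem 2.** *Every permutation $\pi$ on a weighted star with $n$ vertices satisfies*

$$L(\pi)\le2n\lceil\log_2n\rceil+4n.$$

*Hence the maximum of $L(\pi)$ over $n$-vertex stars is $\Theta(n\log n)$, both for single cycles and for arbitrary permutations.*

*Proof.* In each branch, halve $\{1,\dots,m_B\}$ repeatedly to obtain a binary tree of intervals. Process the intervals from the root down. For each interval $J$, apply Lemma 9 to every marker not requested in $J$.

Every later interval is contained in $J$ or disjoint from it. So at the end, for every $J$ in the tree, only markers requested in $J$ move within $J$.

For $1\le t<m_B$, the times $t$ and $t+1$ are separated by the halving of a unique interval $J$. The change from $g_t$ to $g_{t+1}$ moves at most $|J|$ markers. Since $m_B\le n$, the halved intervals have total size at most $m_B\lceil\log_2n\rceil$. The first and last changes of placement move at most $2|B|$ markers in total.

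By Lemma 8, $\sum_Bm_B\le2n$, and this sum also bounds the number of crossing transpositions. Adding the three contributions gives the stated inequality. The lower bound follows from Theorem 1. For other values of $n$, append fixed vertices to the end of a branch; no efficient sorting touches them. ∎

### 4.2 The approximation factor

The $4/3$-approximation of [6] carries over to every star. A cycle that lies on a path or contains $v_c$ has an efficient sorting, by Lemmas 1 and 2(a).

Any other cycle $\kappa$ meets at least three branches. Let $a$ be its shallowest vertex, at depth $h$, so that $\frac12D(\kappa)\ge3h$. Apply Lemma 2(b) and write $\kappa_0=(v_c\,a)\,\tilde\kappa\,(v_c\,a)$. By (2), this gives a sorting of cost

$$\tfrac12D(\kappa)+h\le\tfrac43\cdot\tfrac12D(\kappa).$$

Summing over the cycles and using (1) proves the guarantee.

To bound the possible improvement, let $\Gamma$ be a simple 3-regular graph with $N$ vertices and vertex cover number $\operatorname{vc}(\Gamma)$. Build a unit-weight star and a permutation $\pi_\Gamma$ fixing $v_c$, as follows.

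- For each edge $f=xy$ of $\Gamma$, take branches $E_{f,x}$ and $E_{f,y}$ with two vertices each, and a branch $E_f$ with one vertex. Put a 3-cycle $\kappa_f$ on their three vertices of depth one.
- For each vertex $x$ of $\Gamma$, take a branch $Q_x$ with vertices $z_1,z_2,z_3$ at depths $1,2,3$. Let $a_1,a_2,a_3$ be the depth-two vertices of the three branches $E_{f,x}$. Put $\kappa_x=(z_1\,a_1\,z_2\,a_2\,z_3\,a_3)$.

Let $\pi_\Gamma$ be the product of these disjoint cycles. We have $\frac12D(\kappa_f)=3$ and $\frac12D(\kappa_x)=12$, so $\frac12D(\pi_\Gamma)=33N/2$.

**Lemma 10.** *We have $\delta(\pi_\Gamma)=33N/2+\operatorname{vc}(\Gamma)$. Moreover, a sorting of cost $33N/2+j$ yields, in polynomial time, a vertex cover of size at most $j$.*

*Proof.* Let $C$ be a vertex cover, and assign each edge of $\Gamma$ to one of its ends in $C$.

For $x\notin C$, apply $(z_1\,a_1)$ and $(z_2\,a_2)$, at cost $7$. What remains of $\kappa_x$ is $(z_1\,z_2\,z_3\,a_3)$. This cycle lies on a path and costs $5$, for a total of $12$.

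For $x\in C$, sort $\kappa_x$ at cost $13$ by

$$(v_c\,z_1),\ (v_c\,a_1),\ (v_c\,z_2),\ (v_c\,a_2),\ (v_c\,z_3),\ (v_c\,a_3),\ (v_c\,z_1).$$

If $f$ is assigned to $x$, write $\kappa_f=(v\,v'\,v'')$, where $E_{f,x}=\{v,a_i\}$. Replace $(v_c\,a_i)$ in the sequence above by

$$(v_c\,v),\ (v_c\,v'),\ (v_c\,v''),\ (v\,a_i),\ (v_c\,v).$$

This has the same effect on $v_c$ and $a_i$, also sorts $\kappa_f$, and costs $3$ more. The total cost is $33N/2+|C|$.

Conversely, by (1), a sorting of cost $33N/2+j$ has at most $j$ edges that are not tight. Let $x$ *own* the branches $Q_x$ and $E_{f,x}$, and let one end of $f$ own $E_f$. Let $C$ be the set of owners of branches containing an edge that is not tight. Then $|C|\le j$.

Suppose some edge $f=xy$ has neither end in $C$. Let $U$ be the union of the supports of $\kappa_f$, $\kappa_x$ and $\kappa_y$. Its complement is an invariant subtree containing $v_c$. The boundary edges lie in branches owned by $x$ or $y$, so they are tight.

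A token of $\kappa_f$ must pass from some branch $B$ to another branch $B'$. By Lemma 3, it must be exchanged with a token that starts in $B'$ and is destined for $B$. No such token exists. Hence $C$ is a vertex cover. ∎

Chlebík and Chlebíková [2] proved that minimum vertex cover in 3-regular graphs is NP-hard to approximate within any factor smaller than $100/99$.

**Theorem 3.** *Minimum cost sorting on weighted stars has a polynomial-time $4/3$-approximation. It is NP-hard to approximate within any constant factor smaller than $1+1/3366$, even when all weights equal one and every branch has at most three vertices.*

*Proof.* The first statement was shown above. For the second, $\Gamma$ has $3N/2$ edges and each vertex covers three, so $\operatorname{vc}(\Gamma)\ge N/2$. By Lemma 10, $\delta(\pi_\Gamma)\le34\operatorname{vc}(\Gamma)$. A sorting of cost at most $(1+\varepsilon)\delta(\pi_\Gamma)$ therefore yields a cover of size at most $(1+34\varepsilon)\operatorname{vc}(\Gamma)$. For $\varepsilon<1/3366$, this factor is smaller than $100/99$. ∎

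## 5 Conclusion

On stars with arbitrarily many branches, minimum cost sorting requires $\Theta(n\log n)$ transpositions in the worst case, already for a single balanced cycle. The exact linear-time decomposition known for Y-trees therefore cannot be extended to all stars. The $4/3$-approximation does extend, but it cannot be improved to an approximation scheme unless P = NP.

Three questions are not settled here. We do not know whether superlinear length occurs with a fixed number of branches, or whether $O(n\log n)$ transpositions suffice on every tree. The best approximation factor on stars is located only between $1+1/3366$ and $4/3$.
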